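# Two-Layer Sigmoid Networks Shatter $\{-D,\ldots,D\}$ with $o(D)$ Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every classification of the integers $\{-D,\ldots,D\}$ is computed by a two-layer network with one input, unrestricted real weights, and $O(D/\alpha(D))$ standard sigmoid hidden units, where $\alpha$ is the inverse Ackermann function. Bartlett and Williamson proved that such a network with $W$ weights has VC-dimension $O(W\log(WD))$. Our result implies that, for one input and $W\to\infty$, their bound can be replaced by $O(W)$ only in the trivial case $D=O(W)$. It also implies that $n$-bit parity, and every other symmetric Boolean function, can be computed with $o(n)$ sigmoid units in one hidden layer, if no margin is required. The best published construction we know of uses about $n/2$ units.

The number of examples needed to train a classifier is governed by its Vapnik-Chervonenkis dimension [BEHW89], and the number of weights is often used as an estimate of this dimension. The estimate looks safest for a network with one hidden layer and a single input that takes consecutive integer values. Each hidden unit is then a monotone function on a line, and one expects it to account for a bounded number of changes of sign. For the standard sigmoid, this expectation is wrong.

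Bartlett and Williamson [BW96] bounded the VC-dimension and pseudodimension of two-layer sigmoid networks on $\{-D,\ldots,D\}^n$ by $2W\log_2(24eWD)$. Karpinski and Macintyre [KM97] gave a polynomial bound that does not involve $D$. The superlinear lower bounds in [Sak93, Maa94, KS97] use several inputs or several hidden layers. For one input, Sontag [Son92] showed that $k$ sigmoid units can shatter $2k$ points, about twice as many as threshold units can. This gives about $D$ units for $\{-D,\ldots,D\}$ and about $n/2$ units for parity. Fewer units suffice if oscillations are built into the activation function [Son92, StA92]. For the standard sigmoid, Li, Reichman, Williams and Wu [LRWW26] compute symmetric functions in two layers with $O(n^2)$ connections, and show that parity needs $\Omega(n^2/\log^2 n)$ when the weights and the inverse margin are polynomially bounded.

Here we show that, with unrestricted weights, the number of consecutive integers shattered per unit is unbounded. The starting point is that a sigmoid network can imitate the upper envelope of a family of line segments. Hart and Sharir [HS86] proved that the envelope of $K$ segments has $O(K\alpha(K))$ pieces. Wiernik and Sharir [WS88] showed that this order is attained, and Shor simplified their construction (see [SA95]). These constructions insert tiny copies of one configuration into another, so the pieces have very different widths. We need pieces of width about one, with prescribed signs. We keep the double induction of Hart and Sharir, but we tilt the copies instead of shrinking them, and control the accumulated tilts with a random walk. The repeated tilting is modelled on Takagi's function [Tak03].

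A class $F$ of real-valued functions on $X$ shatters a finite set $S\subseteq X$ if, for each $y\in\{-1,1\}^S$, some $f\in F$ has $y_xf(x)>0$ for all $x\in S$. We write $\mathrm{VCdim}(F)$ for the largest size of a shattered set. For the networks below this agrees with the definition in [BW96], and it is at most the pseudodimension $\dim_P(F)$.

Write $g^{(z)}$ for the $z$-fold iterate of $g$. Let $A_1(z)=2z$ and $A_{j+1}(z)=A_j^{(z)}(1)$, and put $\alpha(m)=\min\{j\ge1:A_j(j)\ge m\}$. This function tends to infinity, very slowly.

**Definition 1** *Let $\sigma(u)=1/(1+e^{-u})$. For $X\subseteq\mathbb R^n$, the two-layer sigmoid network with $k$ hidden units is the class $f_S$ of functions*

$$x\mapsto a_0+\sum_{i=1}^k a_i\,\sigma(b_i\cdot x+b_{i0})$$

*on $X$, with arbitrary $a_i,b_{i0}\in\mathbb R$ and $b_i\in\mathbb R^n$. It has $W=kn+2k+1$ weights.*

**Theorem 2** *There is an absolute constant $c$ such that, if $D\ge1$, $X=\{-D,\ldots,D\}$ and $k\ge cD/\alpha(D)$, then $f_S$ shatters the whole of $X$.*

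**Corollary 3** *(a) For $X=\{-D,\ldots,D\}$,*

$$\dim_P(f_S)\ \ge\ \mathrm{VCdim}(f_S)\ =\ \Omega\bigl(\min\{D,\,W\alpha(W)\}\bigr).$$

*Hence, as $W\to\infty$, these dimensions are $O(W)$ if and only if $D=O(W)$.*

*(b) Every symmetric function from $\{0,1\}^n$ to $\{-1,1\}$ is the sign of a two-layer sigmoid network with $O(n/\alpha(n))$ hidden units.*

For (a), apply the theorem to a subinterval of $X$, and note that both dimensions are at most $2D+1$. For (b), apply it to the single input $x_1+\cdots+x_n$.

The proof of Theorem 2 begins with the reduction to segments. A *segment* consists of an interval $I$ of integers, an affine function $\ell$ giving its height on $I$, and a sign $\tau\in\{-1,1\}$. We call affine functions *lines*.

**Lemma 4** *Let $S$ be a finite set of integers and $y\in\{-1,1\}^S$. Suppose that there are $K$ segments such that, at each $x\in S$, some segment of sign $y_x$ covers $x$ and is strictly higher than all segments of the opposite sign that cover $x$. Then a network $f$ with $2K$ hidden units has $y_xf(x)>0$ on $S$.*

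**Proof** For large $t$, the sum of $\tau e^{t\ell(x)}\mathbf 1[x\in I]$ over the segments has sign $y_x$ at each $x\in S$. It is a linear combination of $2K$ functions $e^{\lambda x}\mathbf 1[x<\mu]$ with $\mu\in\mathbb Z+\frac12$. Since $\sigma(u)=e^u\sigma(-u)$,

$$e^{-\Lambda x}\,e^{(\Lambda+\lambda)\mu}\,\sigma\bigl((\Lambda+\lambda)(x-\mu)\bigr)=e^{\lambda x}\,\sigma\bigl((\Lambda+\lambda)(\mu-x)\bigr)\longrightarrow e^{\lambda x}\mathbf 1[x<\mu]$$

as $\Lambda\to\infty$. Use the same large $\Lambda$ in every term. The common factor $e^{-\Lambda x}$ is positive, so removing it changes no sign. □

It remains to realize any sign sequence of length $m$ with $O(m/\alpha(m))$ segments. Fix an integer $s\ge4$. We shall arrange that a typical segment is the highest one at $\Omega(s)$ positions. After each use, it continues below the other segments until it is needed again. It is then rotated, by too little to disturb its earlier uses.

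**Definition 5** *A terrain of length $L$ is a function $E:\{1,\ldots,L\}\to[0,\infty]$, called the ground. Given signs $y$ and a family of segments, a position $x$ is good if some segment of sign $y_x$ covers $x$ and is strictly higher there than both the ground and all segments of the opposite sign that cover $x$. Otherwise $x$ is bad. A position with $E(x)=\infty$ is called idle.*

*A block consists of a terrain, a number $p$ with $1/p$ a positive integer, a finite list of lines called exits, and, for each $y\in\{-1,1\}^L$, a random family of segments in $\{1,\ldots,L\}$ with finitely many outcomes. Every exit has negative slope and is negative at $L$. Each exit carries at most one segment, which lies on it, ends at $L$, and is called open. For every $y$ and each of the two signs, each exit carries a segment of that sign with probability $p/2$.*

**Definition 6** *A step makes a new terrain from disjoint horizontal translates of an old one, together with some further positions. Each copy has an affine function, its floor, which is added to its ground and to all its lines and segments. The slope of the floor is the shear of the copy.*

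*The step has clearance $\kappa$ if the following holds for every copy. Any line that is strictly below the floor at the right end of the copy, and whose slope is at most the shear minus $\kappa$, is strictly below the ground at all later positions and is negative at the right end of the new terrain.*

*For a sequence of steps, let $\omega_j$ be the shear of a uniformly random copy in step $j$. The drift of the sequence is $\sum_j|\mathbb E\,\omega_j|$, and its variance is $\sum_j\mathrm{Var}\,\omega_j$.*

Choosing a uniformly random copy of the first terrain inside the last amounts to choosing a copy at each step independently. The shears that this copy receives are therefore independent.

The next lemma describes one use of a collection of segments. Its first conclusion makes the later course of a segment independent of the signs that it has helped to realize.

**Lemma 7** *Divide $rs$ consecutive positions into $r$ windows of length $s$, and assign $4s/p$ lines to each window. Suppose that the slopes are distinct, lie in $(0,\lambda)$, and increase from each window to the next. Let the ground $E$ be the maximum of the lines, and suppose that each line equals $E$ at the first position of its window. Mark each line independently with $+1$ or $-1$, with probability $p/2$ each, and otherwise leave it unmarked.*

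*Then there is an integer $R$ such that, with $\eta=4s^2\lambda/R$, the following holds for every $y$. The marked lines can be raised by random amounts so that*

1. *given the marks, the amount for each marked line is uniform on $\{0,\eta,\ldots,(R-1)\eta\}$;*
2. *each position is good for the raised marked lines with probability at least $1-3/s$.*

**Proof** Let $g$ be the least difference between two slopes and let $\rho=s\lambda$. Take $R$ to be a multiple of $s$ with $\eta<\min\{g/2,\rho\}$.

Scan the lines of each window in order of increasing slope. Give a line to the first unfilled position $x$ of the window if its mark is $y_x$. The window is left incomplete with the probability that a binomial variable of mean $2s$ is less than $s$. By Chebyshev's inequality this is at most $2/s$.

Let $x_1<x_2<\cdots$ be the filled positions and $\ell_1,\ell_2,\ldots$ their lines. The slopes of these lines increase. The lines $\ell_j$ and $\ell_{j+1}$ cross weakly between the first positions of their windows, hence within distance $s$ of the interval $[x_j+\frac12,\,x_{j+1}-\frac12]$. Raise $\ell_1$ by $3\rho$, and raise the others in turn so as to move each crossing into this interval. Successive amounts need differ by at most $s$ times the difference of the slopes, so all amounts lie in $[2\rho,4\rho]$. Raise the remaining marked lines by $0$.

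At $x_j$, the line $\ell_j$ now exceeds every other chosen line by at least $g/2$. Before raising, it was at least $E(x_j)-\rho$, so it now exceeds the ground and all unchosen lines by at least $\rho$. Thus $x_j$ is still good when we round each amount down to $e\eta$, with $e$ an integer in $[0,R/s]$.

Finally, choose one uniformly random $o\in\{0,\ldots,R-1\}$ and replace every $e$ by $(e+o)\bmod R$. This gives the first conclusion. With probability $1-1/s$ we have $o<R-R/s$. In that case all the marked lines rise equally, and good positions stay good. □

We call the positions in Lemma 7 a *station*. The main lemma takes most open segments through $i$ further stations. The induction works because its bound on the variance depends neither on the size of the block nor on $\epsilon$.

**Lemma 8** *Let $i\ge0$ and $\epsilon>0$, and let $B$ be a block whose exits have slopes in $(-H,0)$. There is a sequence of steps from the terrain of $B$ to a terrain of some length $L'$ with the following properties. Call a position new if it lies in no copy of $B$.*

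*(a) Every step has clearance $\epsilon$. The drift is at most $\epsilon$, and the variance is at most $129s^2H^2$.*

*(b) There are at least $\frac i4(1-1/s)^i\,w$ new positions, where $w$ is the expected total number of open segments in the copies of $B$.*

*(c) Given $y\in\{-1,1\}^{L'}$, draw the families of the copies of $B$ independently. Using finitely many further random choices, some open segments can be moved and lengthened to the right so that the following holds. Each changes in height by at most $\epsilon$ on its own copy of $B$, and is strictly below the ground on every other copy that it meets. The expected number of bad new positions is at most $\epsilon L'$ plus $3/s$ times the number of new positions.*

**Proof** We use induction on $i$. If $i=0$ or $B$ has no exits, take no steps. Otherwise let $B$ have length $L$ and $N$ exits. Choose an integer $J\ge N$ such that $\theta=H/J$ satisfies $(N+3)\theta L\le\epsilon$, and set

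$$T=(8sJ)^2,\qquad b=\lceil 2T/\epsilon\rceil,\qquad \gamma=\frac1{4b},\qquad Q=\frac{10^4s^3T}{\gamma^2},\qquad q=\frac1Q .$$

The construction has $TQ$ rounds. Each round consists of a rising step, a recursive call, and a falling step.

In a rising step a fraction $q$ of the copies are tilted up. We put $\xi=1$ for these and $\xi=0$ for the rest, and call $\theta(\xi-q)$ the *nominal shear*. In a falling step a fraction $q$ are tilted down, indicated by $\xi'=1$, and the nominal shear is $-\theta(\xi'-q)$. Steps inside a recursive call have nominal shear $0$.

*Guides.* The *pivot* of an exit $v$ of $B$ is its point with abscissa $L$. Choose distinct integers $h_v\in\{1,\ldots,J\}$ such that the slope of $v$ is within $N\theta$ of $-h_v\theta$; this can be done greedily. The *guide* of $v$ is the line through its pivot with slope $(\gamma-h_v)\theta$. Guides are copied along with the terrain. A guide reserves a route for the segment on its exit, and that segment is left unchanged until the guide is *served*, as described below. We maintain the following property of each guide that has been neither served nor discarded.

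> $(*)$ The guide is strictly below the ground at all positions to the right of its pivot, and is negative at the right end of the current terrain.

The *level* of a guide is $h=h_v-\sum\xi+\sum\xi'$, with sums over the steps so far. Its *error* $Z$ is the sum of the shears that it has received minus the sum of the nominal shears. Between rounds its slope is

$$(\gamma-h)\theta+Z,\tag{1}$$

and during a round its slope is this quantity minus $q\theta$. We discard a guide after any step that leaves $|Z|>\gamma\theta/2$. A guide becomes *due* when a rising step takes its level to $0$, and it is then either served or discarded. All remaining guides therefore have slope at most $-(1-2\gamma)\theta\le-\theta/2$. Guides from the same copy of $B$ have different levels, so guides that are due together come from different copies of $B$.

*The rising step.* Let the current terrain have length $M$, and let $a\ge Q$ be a sufficiently large multiple of $32s^2/p$. Put $U=QaM$ and $Y=\theta aM=q\theta U$. Place $Qa$ copies side by side on $\{1,\ldots,U\}$, with floors given by

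$$\varphi(x)=\min\{\theta x,\,Y\}.$$

The first $a$ copies are the tilted ones. We shall append a station and some idle positions, and then subtract a linear function $\beta x$ from all heights. Until then, heights are measured before this subtraction.

Discard the due guides in the first $a/(8s)$ and the last $a/(8s)$ tilted copies, and serve the other due guides. Their number is $4sr/p$ for some integer $r$. Their pivots have distinct abscissae, so $rs\le aM$. If $r=0$, append nothing, take $\beta=q\theta$, and omit the recursive call. Suppose that $r>0$. The vertical distances from the pivots to $\varphi$ are bounded independently of $a$. So for large $a$, each served pivot $(x,z)$ satisfies

$$q\theta x+\frac{Y}{32s}\ \le\ z\ \le\ Y-\theta.\tag{2}$$

The station occupies the $rs$ positions after $U$. We choose a point $V_j$ over the first position of its $j$th window, always avoiding the finitely many lines through two served pivots. Give $V_1$ a height in $(Y-\theta/2,\,Y-\theta/4)$. Having chosen $V_j$, join it to all unassigned served pivots. Assign the $4s/p$ joining lines of least slope, with their pivots, to window $j$. If pivots remain, choose $d_j$ greater than the slopes just assigned and less than the slopes of the other joining lines. Then take $V_{j+1}$ on the line of slope $d_j$ through $V_j$.

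By (2), the slopes from the pivots to $V_1$ lie in $(0,q\theta)$. The slope from a remaining pivot to $V_{j+1}$ lies strictly between $d_j$ and its slope to $V_j$. Hence all assigned slopes lie in $(0,q\theta)$, and each $d_j$ separates the slopes of window $j$ from those of window $j+1$. The points $V_j$ thus form a convex chain, which the lines of window $j$ support at $V_j$. Let the ground $E$ on the station be the maximum of the assigned lines.

Mark each assigned line with the sign of the segment on the corresponding exit, if there is one. The marks are independent, since they come from different copies of $B$. So Lemma 7 applies with $\lambda=q\theta$. It gives $R$ possible raised versions of each assigned line, each raised by less than $4s^2q\theta$. These are the *new exits*. Move each served segment onto the new exit selected by Lemma 7, and lengthen it to the right end of the terrain.

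We check that a new exit is strictly below the ground at all positions after its pivot and before the station. By (1), the due guide has slope between $\gamma\theta/2$ and $3\gamma\theta/2$. Since $(4s^2+1)q\le\gamma/2$, the new exit is below the guide at every position after the pivot. By $(*)$, the guide is below the ground on the rest of its copy of the current terrain. It is below $\varphi$ on the later tilted copies, because its slope is less than $\theta$. On the untilted copies, the new exit is increasing and so is below $Y-\theta/4+4s^2q\theta<Y$.

Let $x^*=U+rs$ and $\beta=E(x^*)/x^*$. We have $Y-\theta/2<E(x^*)<q\theta x^*$ and $x^*\le(Q+1)aM$. Since $a\ge Q$, it follows that

$$0\le q\theta-\beta\le2q^2\theta.\tag{3}$$

By (2), each assigned line exceeds $\beta x$ by at least $Y/(32s)$ at its pivot, and it does not exceed $\beta x$ at $x^*$. Its slope is therefore at most $\beta-\theta/(32s(Q+1))$. This has two consequences. First, $E(x)\ge\beta x$ on the station. Second, after a number of idle positions that is bounded independently of $a$, every new exit is strictly below $\beta x$. Append these idle positions. For large $a$ they form a fraction at most $q^2$ of the terrain.

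Now consider any line of slope at most $-\theta/2$ that is strictly below $\varphi$ at the right end of a copy. It stays below $\varphi$ up to $U$, is below $Y-\theta/2$ on the station, and is below $\beta x$ at the right end. So the step has clearance $2\theta$, and it preserves $(*)$ for the guides that are not due. This holds for $r=0$ as well.

Subtract $\beta x$. The ground remains nonnegative, since $\varphi(x)\ge q\theta x$ on $[0,U]$. By (3), the shears differ from the nominal ones by a constant of size at most $2q^2\theta$.

*The recursive call.* The new exits now have slopes in $(-q\theta,0)$ and are negative at the right end. By the first conclusion of Lemma 7, each carries a segment of a given sign with probability $p/(2R)$. So we have a block $B^+$ whose only exits are the new ones.

Apply the induction hypothesis to $B^+$, with $i-1$ for $i$, $q\theta$ for $H$, and some $\epsilon'\le q^2\min\{1,\theta\}$ for $\epsilon$. Take $\epsilon'$ smaller than half of every positive difference between two heights, of segments or ground, at a position of $B^+$ in any outcome. Then the call keeps the good positions of the station good. It also keeps the served segments below the ground on the other copies of $B$ and on all new positions from earlier rounds. Its steps have clearance $\theta/2$, so they preserve $(*)$. The segments served in this round are never changed again.

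*The falling step.* Let $M$ again denote the current length. Place $(Q-1)b$ copies on the floor $0$, then $M$ idle positions, and then $b$ copies on a floor that descends from $0$ with slope $-\theta$. The resulting floor is concave. Subtract the chord joining its ends, which has slope $-\theta/(Q+1/b)$. The ground stays nonnegative, and the shears differ from the nominal ones by a constant of size at most $q^2\theta$. The added idle positions form a fraction at most $q/b$ of the terrain.

Before the subtraction, the chord over the last $(b+1)M$ positions has slope $-\theta b/(b+1)$ and lies under the floor. The step therefore has clearance

$$\frac{\theta b}{b+1}=\frac{\theta}{1+4\gamma}\le(1-2\gamma)\theta,$$

and it preserves $(*)$. This completes the round.

*Verification of (a).* Every step has clearance $2\theta\le\epsilon$. Each round contributes at most $4q^2\theta$ to the drift, for a total of at most $4Tq\theta\le\gamma\theta/4\le\epsilon$. The rising and falling steps contribute at most $2TQ\cdot q\theta^2=128s^2H^2$ to the variance. The recursive calls contribute at most

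$$TQ\cdot129s^2(q\theta)^2\ \le\ \frac{\gamma^2\theta^2}{64s}\ \le\ H^2.\tag{4}$$

*Verification of (b).* Fix an exit $v$ and follow its guide in a uniformly random copy of $B$. There are three ways in which it can fail to be served.

First, its error may become too large. The increments of $Z$ are independent. Their means have total absolute value at most $\gamma\theta/4$, and their total variance is bounded by (4). By Kolmogorov's inequality, $|Z|$ ever exceeds $\gamma\theta/2$ with probability at most $1/(4s)$.

Second, its level may never reach $0$. Over a whole round the level changes by $\xi'-\xi$. The number of rounds with a nonzero change is binomial with mean at least $T$, so it is less than $T/2$ with probability at most $4/T$. The nonzero changes form a simple symmetric random walk. By the reflection principle, such a walk of $u$ steps fails to descend by $h_v$ with probability at most $h_v/\sqrt u$. This failure therefore has probability at most $4/T+J\sqrt{2/T}\le1/(4s)$.

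Third, it may become due in one of the first or last $a/(8s)$ tilted copies. Given that it becomes due, this has probability $1/(4s)$.

So at least a fraction $1-1/s$ of the guides are served. Each guide accounts for $p$ in the sum $w$. Each served guide gives $p/4$ station positions, and accounts for $p$ in the expected number of open segments of $B^+$. By induction, the number of new positions is at least

$$\Bigl(1-\frac1s\Bigr)\,w\left(\frac14+\frac{i-1}{4}\Bigl(1-\frac1s\Bigr)^{i-1}\right)\ \ge\ \frac i4\Bigl(1-\frac1s\Bigr)^iw.$$

*Verification of (c).* Relative to its own copy of $B$, a served segment is rotated about its pivot, with a change of slope of at most $(N+2)\theta$. It is then raised by at most $4s^2q\theta$ and moved by at most $\epsilon'$. Its height on that copy changes by at most $(N+3)\theta L\le\epsilon$.

We have seen that it is below the ground on the other copies of $B$ and on the new positions of earlier rounds. So a new position that is good at the end of its own round stays good. Lemma 7 and the induction hypothesis give the term with $3/s$. The idle positions and the terms with $\epsilon'$ contribute a fraction at most $2q^2+q/b$ in each round, and later steps cannot increase such a fraction. Their total is at most $(2Tq+T/b)L'\le\epsilon L'$. □

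**Proof of Theorem 2** Let $B$ consist of one idle position and the single exit $x\mapsto-x$, which carries a segment with a uniformly random sign, so that $p=1$. Apply Lemma 8 with $i=s$, $H=2$ and $\epsilon=1/s$. Let $K$ be the number of copies of $B$, which is also the number of segments. By (b), $K\le16L'/s$. By (c), for each $y$ some outcome has at most $K+4L'/s$ bad positions. Cover each bad position by a very high one-point segment with the required sign. Every sign sequence of length $L'$ is then realized, in the sense of Lemma 4, by at most $36L'/s$ segments.

If $m=2D+1\ge L'$, cover $X$ by at most $2m/L'$ disjoint intervals of length $L'$ and treat them separately. Lemma 4 gives a network with at most $144m/s$ hidden units. Since $s$ is arbitrary, this already shows that $o(D)$ units suffice.

For the rate, we bound $L'$. All finite heights and parameters can be taken rational. Say that a stage of the construction has *size* at most $z\ge4$ if $z$ bounds $s$, the length, the numbers of exits and guides, and the numerators and denominators of all parameters, floors, lines and finite ground heights used so far. Each choice in Lemmas 7 and 8 is either an integer exceeding a polynomial bound in the size, or a rational number in an explicit interval with finitely many values excluded. Hence there is a fixed tower of exponentials $G$ with the following properties. Starting from size $z$, the number of rounds is at most $G(z)$. The choice of parameters, a rising step, or the updating of the guides after a call together with a falling step, each increase the size to at most $G(z)$. The final size in Lemma 8 is therefore at most $F_i(z)$, where $F_0(z)=z$ and

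$$F_i(z)=(G\circ F_{i-1}\circ G)^{(G(z))}\bigl(G(z)\bigr).$$

Choose an absolute constant $j_0$ such that $4G(z)\le A_{j_0}(z)$ for all $z\ge4$. If $F_{i-1}\le A_j$ with $j\ge j_0$, then for $z\ge4$,

$$F_i(z)\le A_j^{(3G(z))}\bigl(G(z)\bigr)\le A_{j+1}\bigl(4G(z)\bigr)\le A_{j+1}\bigl(A_{j+1}(z)\bigr)\le A_{j+2}(z).$$

Thus $L'\le F_s(s)\le A_{j_0+2s}(j_0+2s)$. Taking $s=\lfloor(\alpha(m)-j_0-1)/2\rfloor$ makes $L'<m$, and gives $O(m/\alpha(m))$ hidden units. If this $s$ is less than $4$, then $\alpha(m)$ is bounded, and $m$ one-point segments suffice. □

The other class treated in [BW96] behaves differently. A nonconstant radial basis function network $a_0+\sum_{i=1}^ka_ie^{-(x-c_i)^2}$ has at most $2k$ zeros, because its derivative is $e^{-x^2}$ times a sum of $k$ exponentials with linear coefficients. So it needs at least $D$ units to shatter $\{-D,\ldots,D\}$.

By the upper bound of [HS86], the alternating sequence of length $m$ needs $\Omega(m/\alpha(m))$ segments. Our construction is therefore optimal, up to a constant factor, among those that go through Lemma 4. We have not shown that it is optimal among all networks. Together with the bound of [BW96], Theorem 2 places the least number of sigmoid units that shatter $\{-D,\ldots,D\}$ between $\Omega(D/\log D)$ and $O(D/\alpha(D))$.
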